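# On Adjusting for Unit and Time Confounders under Rank Preservation Instead of Additivity

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-way fixed effects (2FE) regression removes unobserved unit and time confounders by assuming that they are additive. We determine how well the average treatment effect for the treated can be estimated when additivity is replaced with rank preservation: mean control outcomes are bounded and order the $N$ units in the same unknown way in each of $T$ periods. Time confounders and interactions are otherwise unrestricted, errors are sub-Gaussian, and there are no carryover effects. All rates hold up to logarithmic factors.

For every treatment matrix, a count of mismatched observations gives the worst-case width of the identified set. Suppose further that each unit has a chance of being a control whatever the treatments were $m$ or more periods earlier, that treated spells average at least order $m$ periods, and that a fixed share of observations is treated. Then, with high probability, the minimax error conditional on the treatment matrix is $1/N+m/T+N^{-1/2}T^{-1/4}$. No treatment matrix avoids the last term, but it disappears if the periods are also ordered.

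These rates are attained by a matching estimator that needs no propensity score model and remains valid when past outcomes affect treatment. It requires exhaustive search. A polynomial-time simplification is optimal when $m\ge\sqrt T$ or $N\le\sqrt T$.

**Keywords:** matching, minimax rates, rank preservation, treatment reversal, unobserved confounding

## 1 Introduction

Researchers often collect panel data in order to adjust for unobserved differences both between units and between periods. Imai and Kim (2021) show that the 2FE regression achieves this only through additivity. In their matching representation, some observations are compared with "mismatches" that have the same treatment status. Their result concerns the 2FE framework, and leaves open what other estimators can achieve without a functional form. We answer this question for the model that keeps only the ordinal content of fixed effects. Mismatches turn out to limit every estimator, and frequent treatment reversal makes adjustment possible. In an $n\times n$ panel with overlap in every period and a fixed treated share, the optimal error conditional on the treatment matrix is $n^{-3/4}$ if the units are ordered. It is $n^{-1}$, the 2FE rate, if the periods are ordered as well. Both rates hold up to logarithms, and both survive feedback from past outcomes to treatment, which fixed effects regressions rule out (Imai and Kim 2019).

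Rank preservation is related to the monotonicity condition of Athey and Imbens (2006). Recent work on nonadditive two-way confounding mostly assumes low rank or smoothness instead (e.g., Armstrong, Weidner, and Zeleneev 2022; Bonhomme, Lamadon, and Manresa 2022; Freeman and Weidner 2023; Athey and Imbens 2025; Deaner, Hsiang, and Zeleneev 2026; Freeman and Kristensen 2026). Chatterjee (2020) characterizes the deterministic patterns from which low-rank matrices can be consistently completed. Our two matrix classes come from the ranking literature (Shah et al. 2017; Flammarion, Mao, and Rigollet 2019; Mao, Pananjady, and Wainwright 2020; Pilliat, Carpentier, and Verzelen 2024), which estimates the matrix or its ordering from complete or uniformly sampled data. With ordered units, the optimal root mean squared error for an $n\times n$ matrix is about $n^{-1/3}$. Even a product of two such errors, as in doubly robust estimation, is $n^{-2/3}$ and hence larger than our rate.

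Several of our tools are borrowed. The estimator combines bias-corrected matching (Abadie and Imbens 2011) with balancing over a function class (Hirshberg and Wager 2021). It makes a sample look random, as Cheng and Ge (2018) do in matrix completion, by the potential method of Raghavan (1988). Its analysis uses Maurey's randomized approximation (Pisier 1981). The lower bound uses moment matching (Lepski, Nemirovski, and Spokoiny 1999) and Gaussian smoothing of lattices (Micciancio and Regev 2007).

## 2 The Rank-Preserving Model

Consider a balanced panel with $N,T\ge2$, and write $L=\log(NT)$. Let $X=(X_{it})$ be the binary treatment matrix, with columns $X_1,\dots,X_T$ and $N_1\ge1$ treated observations. We observe $X$ and $Y_{it}=Y_{it}(X_{it})$, so there is no interference or carryover. The estimand is the average treatment effect for the treated,
$$\tau=\frac1{N_1}\sum_{i,t}X_{it}\{Y_{it}(1)-Y_{it}(0)\}.$$
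We leave $Y_{it}(1)$ unrestricted and write
$$Y_{it}(0)=M_{it}+\epsilon_{it}.$$
The 2FE model sets $M_{it}=\alpha_i+\gamma_t$. We use the following condition instead.

**ASSUMPTION 1 (Rank Preservation).** *The matrix $M$ belongs to the class $\mathcal C_1$ of matrices in $[0,1]^{N\times T}$ for which some ordering of the units makes every column nondecreasing.*

Equivalently, $M_{it}=\Psi(\alpha_i,V_t)\in[0,1]$, where $\Psi$ is nondecreasing in a scalar $\alpha_i$ and the time confounder $V_t$ is arbitrary. The function $\Psi$ need not be continuous. We also study the subclass $\mathcal C_2\subset\mathcal C_1$ in which some ordering of the periods makes every row nondecreasing. It contains $\Psi(\alpha_i+\gamma_t)$ for every nondecreasing link $\Psi$ with values in $[0,1]$. All orderings are unknown. As in fixed effects models, $M$ may be random and may depend on $X$ in any way.

**ASSUMPTION 2 (Sequential Exogeneity).** *Whenever each $v_t\in\mathbb R^N$ is a function of $X_1,\dots,X_t$,*
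$$\mathbb E\exp\Big\{\sum_t\big(v_t^\top\epsilon_t-\|v_t\|^2/2\big)\Big\}\le1 .$$

This holds if, given $M$, the past errors and $X_1,\dots,X_t$, the errors of period $t$ are independent, centered and 1-sub-Gaussian. Treatment may then respond to past outcomes. It also holds if, given $X$, the errors are centered Gaussian with covariance at most the identity, which allows serial and spatial correlation. Other known bounds on the means and errors reduce to these by rescaling.

## 3 The Limits of Adjustment

### 3.1 Mismatches and Identification

Call $I\times J$ a *treated rectangle* if every unit in $I$ is treated in every period in $J$. All comparisons inside such a rectangle are mismatches. Define the *mismatch number* as
$$B(X)=\max\sum_a|I_a||J_a|,$$
where the maximum is over families of treated rectangles $I_a\times J_a$ in which no two share a unit or a period. Table 1 gives an example.

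| | $t=1$ | $t=2$ | $t=3$ | $t=4$ |
|---|---|---|---|---|
| $i=1$ | **[1]** | **[1]** | 0 | 0 |
| $i=2$ | **[1]** | **[1]** | 0 | 1 |
| $i=3$ | 0 | 0 | **[1]** | 0 |
| $i=4$ | 0 | 1 | **[1]** | 0 |
| $i=5$ | 0 | 0 | **[1]** | 1 |

*Table 1. The bracketed entries form two treated rectangles with no common unit or period, so $B(X)\ge7$.*

For $q=1,2$, let $W_q(X)$ be the largest value of $\sum X_{it}(M_{it}-M'_{it})$ over $M,M'\in\mathcal C_q$ that agree on all control observations. Then $W_q(X)/N_1$ is the worst-case width of the identified set for $\tau$ when there are no errors. Let $\bar m$ be the mean length of the treated spells, which are the maximal runs of consecutive treated periods of a unit.

**PROPOSITION 1 (Mismatches Determine the Identified Set).** *For every treatment matrix,*
$$\frac{N_1}{5}\Big(\frac1N+\frac{\bar m}T\Big)\le B(X)\le W_2(X)\le W_1(X)\le(1+\log_2N)^2B(X).$$

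Appendix A contains the proof. In the worst case, ordering the periods adds almost nothing to identification. Under staggered adoption, $\bar m/T\ge N_1/(NT)$, so uniformly consistent estimation is impossible when a fixed share of observations is treated.

### 3.2 The Impossibility of the Two-way Fixed Effects Rate

Now fix $X$, let the errors be independent $N(0,1)$, and let $Y_{it}(1)=Y_{it}(0)+\tau_{it}$. The minimax error conditional on the treatment matrix is
$$\mathcal R_q(X)=\inf_{\hat\tau}\ \sup_{M\in\mathcal C_q,\ |\tau_{it}|\le1}\mathbb E|\hat\tau-\tau| .$$

**THEOREM 1 (A Lower Bound for Every Treatment Matrix).** *There is a universal $c>0$ such that, for every $X$,*
$$\mathcal R_1(X)\ge\mathcal R_2(X)\ge\frac{B(X)}{2N_1}\qquad\text{and}\qquad\mathcal R_1(X)\ge\frac{c}{L^3N^{1/2}T^{1/4}} .$$

Appendix B contains the proof. The second bound can be understood as follows. Time averages locate a unit only to within $T^{-1/2}$, so groups of about $p=N/\sqrt T$ units cannot be sorted. In each period, their hidden differences can line up with a treatment imbalance of size $p^{-1/2}$. The product of these two quantities is $N^{-1/2}T^{-1/4}$. Together, the two bounds imply that $\sqrt{NT}\,\mathcal R_1(X)\to\infty$ as $NT\to\infty$, whatever the design.

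## 4 Designs with Treatment Reversal

We next show that these bounds can be attained when units move in and out of treatment.

### 4.1 The Rank Matching Estimator

Fix $\eta\in(0,1)$ and $m\in\{1,\dots,T\}$, both known.

**ASSUMPTION 3 (Overlap at Horizon $m$).** *For all $i$ and $t$,*
$$\Pr(X_{it}=0\mid X_{1t},\dots,X_{i-1,t},\ X_1,\dots,X_{t-m})\ge\eta .$$

This restricts only the marginal law of $X$. It follows from the same inequality with confounders and past outcomes added to the conditioning set. The assignment probabilities are otherwise arbitrary and unknown.

The estimator selects controls that resemble a random sample, sorts the units into strata, and matches within each stratum and period. It needs three ingredients.

*Strata.* An ordering $\sigma$ of the units is cut by a fixed rule into $\lfloor N/p\rfloor$ consecutive strata $S$ with $p\le|S|<2p$. Given a selection $\xi\in\{0,1\}^N$, let $n_S=\sum_{i\in S}\xi_i$, and call $S$ *thin* if $n_S<\eta|S|/2$. For $i\in S$, put $w_i=0$ if $S$ is thin and $w_i=\xi_i|S|/n_S$ otherwise. For $g\in\mathbb R^N$, define
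$$b(g)=\sum_{S\text{ not thin}}\ \sum_{i\in S}(1-w_i)g_i,$$
$$Q(g)=\sum_S\frac1{|S|}\sum_{\{i,j\}\subset S}(g_i-g_j)^2,\qquad \hat Q(g)=\sum_{S:\,n_S>0}\frac1{n_S}\sum_{\{i,j\}\subset S}\xi_i\xi_j(g_i-g_j)^2 .$$
Here $b$ is the matching bias. The functions $Q$ and $\hat Q$ are the within-stratum sums of squares of all units and of the selected units, so $\hat Q\le Q$. For a matrix, we sum these quantities over periods, using each period's selection. Let $\mathcal P$ be the set of pairs $(i,j)$ such that $j$ comes between 1 and $2p$ places after $i$ in $\sigma$.

*Dictionaries.* A dictionary is a finite subset of $[-3,4]^N$. We fix a finite library $\mathbb D$ of dictionaries, and let $\mathcal F$ be the set of matrices whose columns all come from one dictionary. For $\mathcal C_1$, take
$$p=\min\big\{N,\ \lceil N/\sqrt T+16L/\eta\rceil\big\},\qquad k=\lceil\sqrt{p/L}\rceil .$$
The library has one dictionary for each ordering, consisting of the vectors in $\{0,1/k,\dots,1\}^N$ that are nondecreasing along it. For $\mathcal C_2$, take $p=N$ and the library constructed in Lemma 3 of Appendix C.

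*Imbalance.* Let $\Omega$ be the set of triples $\omega=(\sigma,\mathcal D,\mathcal D')$ of an ordering and two dictionaries. Define $I_\omega(\xi)$ as the largest of zero and the following statistics, where $f\in\mathcal D$ and $f'\in\mathcal D'$ vary and $g=(f-f')/7$:
$$s_1=\frac\eta{16}\sum_{S\text{ thin}}|S|-1,\qquad s_2=\sum_S\Big\{\frac{(n_S-\eta|S|)^2}{|S|}-1\Big\},\qquad s_3=\frac\eta4b(g)-\frac\eta8Q(g),$$
$$s_4=\frac{\eta^2}8Q(g)-\frac14\hat Q(g),\qquad s_5=\frac1{4p}\sum_{(i,j)\in\mathcal P}\Big(\frac{\eta^2}2-\xi_i\xi_j\Big)\frac{(f_i-f_j)_+}7 .$$
Each statistic is unlikely to be large if $\xi$ is a random sample with inclusion probability $\eta$.

The estimator is computed in four steps, with ties broken by a fixed rule.

1. **Select.** For $t=1,\dots,T$, choose a selection $\xi_t\le\mathbf 1-X_t$ of control units to minimize
$$\Phi_t=\sum_{\omega\in\Omega}\exp\{I_\omega(\xi_t)+I_\omega(\xi_{t-m})+I_\omega(\xi_{t-2m})+\cdots\},$$
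where only positive time indices appear.
2. **Rank.** Let $D_{ij}=\sum_t\xi_{it}\xi_{jt}(Y_{it}-Y_{jt})$. Choose the ordering $\hat\sigma$ that minimizes the largest $D_{ij}$ with $i$ before $j$, and form its strata.
3. **Fit.** Let $\hat F$ minimize $\hat Q(Y-F)$ over $F\in\mathcal F$.
4. **Match.** Let $\mathcal N_{it}$ be the set of units in the stratum of $i$ that are selected in period $t$. Set $\widehat{Y_{it}(0)}=0$ if that stratum is thin, and otherwise
$$\widehat{Y_{it}(0)}=\hat F_{it}+\frac1{|\mathcal N_{it}|}\sum_{j\in\mathcal N_{it}}(Y_{jt}-\hat F_{jt}).$$

The estimate is
$$\hat\tau=\frac1{N_1}\sum_{i,t}\big\{Y_{it}-\widehat{Y_{it}(0)}\big\}.$$
The sum includes control observations, because the selected controls represent the whole panel.

We write $\hat\tau_q$ for the version built for $\mathcal C_q$. Its *realized imbalance*, $\Lambda_q(X)=\max_\omega\sum_tI_\omega(\xi_t)$, depends only on the treatment matrix.

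### 4.2 Optimality up to Logarithmic Factors

Define
$$r_1=\frac1N+\frac mT+\frac1{N^{1/2}T^{1/4}},\qquad r_2=\frac1N+\frac mT .$$

**THEOREM 2 (Error of the Rank Matching Estimator).** *There is a constant $C$, depending only on $\eta$, such that the following hold for $q=1,2$.*

*(a) If $M\in\mathcal C_q$ and Assumption 2 holds, then for any assignment process, with probability at least $1-4/(NT)$,*
$$N_1|\hat\tau_q-\tau|\le C\{L^qNT\,r_q+\Lambda_q(X)\}.$$

*(b) Under Assumption 3, $\Lambda_q(X)\le CL^qNT\,r_q$ with probability at least $1-1/(NT)$.*

Appendix C contains the proof. Part (a) applies in particular to a fixed treatment matrix. Truncating $\hat\tau_q$ to $[-1,1]$ turns it into a bound on $\mathcal R_q(X)$, at an added cost of at most $8/(NT)$. Combining this with part (b), Proposition 1 and Theorem 1 gives the minimax rates.

**COROLLARY 1 (Minimax Rates).** *Suppose that Assumption 3 holds, and fix $\kappa>0$. Outside an event of probability at most $2/(NT)$, any realized $X$ with $N_1\ge\kappa NT$ and $\bar m\ge\kappa m$ satisfies*
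$$cL^{-3}r_1\le\mathcal R_1(X)\le CL\,r_1,\qquad c\,r_2\le\mathcal R_2(X)\le CL^2r_2,$$
*where $c,C>0$ depend only on $\eta$ and $\kappa$.*

When $m=1$, the condition on $\bar m$ holds automatically for $\kappa\le1$.

Three consequences follow. First, persistent treatment is costly: the term $m/T$ is roughly the reciprocal of the number of spells per unit. Second, if both dimensions are ordered, $m$ is bounded and $N\asymp T$, then giving up additivity costs at most a factor $L^2$ relative to the 2FE rate. Third, feedback does not change the rates, since Theorem 2 allows it and the lower bounds hold without it.

Steps 1 and 3 require exhaustive search. Step 2 does not, because one can try each $D_{ij}$ as a threshold and sort topologically. Let $\tilde\tau$ be the polynomial-time version of $\hat\tau_1$ that selects all controls and sets $\hat F=0$.

**PROPOSITION 2 (Simple Rank Matching).** *Under Assumptions 1–3, with probability at least $1-3/(NT)$,*
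$$|\tilde\tau-\tau|\le CL\,\frac{NT}{N_1}\Big(\frac1N+\frac mT+\frac1{\sqrt T}\Big),$$
*where $C$ depends only on $\eta$.*

The proof is at the end of Appendix C. In the setting of Corollary 1, simple matching is therefore optimal up to a factor $L$ whenever $m\ge\sqrt T$ or $N\le\sqrt T$.

## 5 Concluding Remarks

Simultaneous adjustment for unit and time confounders requires an assumption about how they combine, but an ordinal assumption is enough. Under rank preservation, mismatches govern worst-case identification for every treatment matrix. With overlap and treatment reversal, matching attains the minimax rates up to logarithms.

Several questions remain open. We have not determined the exact logarithmic factors, or whether the rates can always be attained in polynomial time. Our lower bounds follow the fixed effects convention of allowing confounders to depend arbitrarily on $X$, so knowledge of the assignment mechanism can permit faster rates. Carryover effects would require a separate analysis.

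## Appendix A. Proof of Proposition 1

Some unit is treated in at least $N_1/N$ periods, so $B(X)\ge N_1/N$. Next let $\ell=\lceil\bar m/2\rceil$. A spell of length $s$ contains at least $s-\ell+1$ windows of $\ell$ consecutive periods. Summing over spells gives at least $N_1/2$ fully treated unit–window pairs. There are at most $T$ windows, so one of them is fully treated for at least $N_1/(2T)$ units. Hence $B(X)\ge N_1\bar m/(4T)$, and the first inequality follows.

Given rectangles $I_a\times J_a$ for $a=1,\dots,A$, label their units $a(i)=a$ and their periods $a'(t)=a$. Label the remaining units $0$ and the remaining periods $A+1$. The matrices
$$M_{it}=\mathbf 1\{a(i)\ge a'(t)\},\qquad M'_{it}=\mathbf 1\{a(i)>a'(t)\}\tag{A1}$$
belong to $\mathcal C_2$ and differ exactly on the rectangles. Thus $B\le W_2\le W_1$.

For the last inequality, the identity $M_{it}=\int_0^1\mathbf 1\{M_{it}>z\}\,dz$ reduces the problem to binary $M,M'\in\mathcal C_1$ that agree on the controls. In period $t$, the set $\{i:M_{it}=1,\ M'_{it}=0\}$ is entirely treated. It is the intersection of initial segments of two orderings that do not depend on $t$.

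An initial segment is a disjoint union of dyadic intervals, at most one of each length. Fix one length for each ordering. The intersections of dyadic intervals of these lengths partition the units, and each period uses at most one part. Grouping periods by the part they use yields treated rectangles with no common unit or period, of total area at most $B(X)$. There are at most $(1+\log_2N)^2$ pairs of lengths. ∎

## Appendix B. Proof of Theorem 1

Take $M,M'$ from (A1) for an optimal family of rectangles. The parameters $(M,\ \tau_{it}=0)$ and $(M',\ \tau_{it}=M_{it}-M'_{it})$ generate the same data, and their values of $\tau$ differ by $B(X)/N_1$. This proves the first bound. By Proposition 1, it also gives $\mathcal R_1\ge(1/N+1/T)/10$.

Let $K=\lfloor\sqrt{T/L}/8\rfloor$. The last inequality implies the second bound if $NT$ is bounded, if $K=0$ (so that $T<64L$), or if $K>N$ (so that $N<\sqrt T$). We therefore assume that $NT$ is large and $1\le K\le N$. Split the units into $K$ groups of size at most $p=\lceil N/K\rceil\le32N\sqrt{L/T}$. This definition of $p$ is local to this appendix. Set
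$$\delta=L^{-1/2},\qquad\beta=\frac1{60L^{3/2}\sqrt{pT}},\qquad J=\lceil2L\rceil .$$
We construct two priors under which the groups are independent.

**Step 1: A random rank-one matrix whose mean is the treatment matrix.** Let $Z$ be the submatrix of $X$ for one group. Write $ZZ^\top=\sum_j\lambda_ju_ju_j^\top$ for an orthonormal basis $(u_j)$, and let $a_j=(\lambda_j+T)^{1/2}$. With independent uniform signs $z_j$, define
$$x=\sum_ja_j^{1/2}z_ju_j,\qquad y=\sum_ja_j^{-1/2}z_jZ^\top u_j .$$
Then $\mathbb E\,xy^\top=Z$. Jensen's inequality gives $\mathbb Ex_i^2\le\{(ZZ^\top)_{ii}+T\}^{1/2}\le\sqrt{2T}$, and $a_j\ge\sqrt T$ gives $\mathbb Ey_t^2\le p/\sqrt T$.

Let $\bar x^2=8L\sqrt{2T}$ and $\bar y^2=8Lp/\sqrt T$. By Hoeffding's inequality, each event $|x_i|>\bar x$ or $|y_t|>\bar y$ has probability at most $2e^{-4L}$. Since $\bar x\bar y\le10L\sqrt p$,
$$\beta\bar x\bar y\le\frac{\delta}{4\sqrt{2T}} .\tag{B1}$$

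**Step 2: Unit effects that restore rank preservation.** Let $\varphi_v$ be the $N(0,v)$ density. For $v\ge1/2$, Poisson summation gives, uniformly in $o\in\mathbb R$,
$$\delta\sum_{\alpha\in\delta\mathbb Z+o}\varphi_v(\alpha)=\sum_{n\in\mathbb Z}e^{-2\pi^2vn^2L}\cos(2\pi no/\delta)=1+O\{(NT)^{-9}\}.\tag{B2}$$
Given $x$, draw the $\alpha_i$ independently from $\delta\mathbb Z+\delta x_i/(4\bar x)$, with probabilities proportional to $\varphi_1$. By (B2), $\mathbb Ee^{\alpha_i^2/4}=O(1)$, so $\Pr(|\alpha_i|>4\sqrt L)=O(e^{-4L})$.

For group $\ell$ and an amplitude $\theta_\ell\in[-1,1]$, set
$$M_{it}=\frac{2\ell-1}{2K}+\frac{\alpha_i}{\sqrt{2T}}+\theta_\ell\beta x_iy_t,\qquad\tau_{it}=-\theta_\ell\beta .$$
With probability $1-O\{(NT)^{-3}\}$, the bounds $|x_i|\le\bar x$, $|y_t|\le\bar y$ and $|\alpha_i|\le4\sqrt L$ hold in all groups. On this event, the last two terms of $M_{it}$ total at most $4\sqrt{L/T}\le1/(2K)$ in absolute value. The entries of group $\ell$ therefore lie in $[(\ell-1)/K,\ \ell/K]$.

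On the same event, two lattice offsets within a group differ by at most $\delta/2$. Hence $|\alpha_i-\alpha_j|\ge\delta|x_i-x_j|/(4\bar x)$, and (B1) yields
$$|\alpha_i-\alpha_j|/\sqrt{2T}\ge\beta\bar y\,|x_i-x_j| .$$
Ordering the units by group and then by $\alpha_i$ shows that $M\in\mathcal C_1$.

**Step 3: The unit effects are uninformative.** Write $\epsilon_{it}=\zeta_i/\sqrt{2T}+\zeta'_{it}/\sqrt2+\zeta''_{it}$ with independent components. Here $\zeta$ and $\zeta'$ are standard Gaussian, and the rows of $\zeta''$ are independent $N\{0,(I-\mathbf 1\mathbf 1^\top/T)/2\}$. The data are a fixed function of $\zeta''$ and
$$R_i=\alpha_i+\zeta_i,\qquad G_\ell=\sqrt2\,\theta_\ell\beta(xy^\top-Z)+\zeta' ,$$
where $G_\ell$ has the rows of group $\ell$.

We have $\varphi_1(\alpha)\varphi_1(R-\alpha)=\varphi_2(R)\varphi_{1/2}(\alpha-R/2)$. By (B2), the density of $R_i$ given the amplitudes, the signs and $\zeta'$ is thus $\varphi_2\cdot[1+O\{(NT)^{-9}\}]$. Up to total variation $O\{(NT)^{-8}\}$, the $R_i$ are independent $N(0,2)$ variables that are independent of the $G_\ell$.

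**Step 4: Moment matching.** Let $\mathcal L_\theta$ be the density of $G_\ell$ given $\theta_\ell=\theta$, relative to the standard Gaussian law. In $L^2$ of that law, $\langle\mathcal L_\theta,\mathcal L_{\theta'}\rangle=\mathbb Ee^{\theta\theta'U}$, where, for an independent copy $(x',y')$,
$$U=2\beta^2\langle xy^\top-Z,\ x'y'^\top-Z\rangle=2\beta^2\Big\{\Big(\sum_ja_jz_jz_j'\Big)\Big(\sum_j\frac{\lambda_j}{a_j}z_jz_j'\Big)-\sum_j\lambda_j\Big\}.$$
The second equality uses $x^\top Zy=\sum_j\lambda_j$. Note that $\mathbb EU=0$, that $\sum a_j^2\le2pT$, and that $\sum\lambda_j^2/a_j^2\le\sum\lambda_j\le pT$.

Khintchine's inequality, $\|\sum c_jz_j\|_{L^{2n}}\le\sqrt{2n}\,\|c\|$, and the Cauchy–Schwarz inequality give $\|U\|_{L^n}\le8n\beta^2pT\le n/450$. Therefore $\mathbb E|U|^n/n!\le100^{-n}$ for $n\ge1$.

Bernstein's inequality states that $|P'(0)|\le J\max_{[-1,1]}|P|$ for polynomials of degree at most $J$. So the function $\theta$ is at uniform distance at least $1/J$ from the span of $1,\theta^2,\theta^3,\dots,\theta^J$. By the Hahn–Banach and Riesz theorems, some signed measure of total mass one in absolute value annihilates this span and integrates $\theta$ to at least $1/J$. Doubling its positive and negative parts gives probability measures $\nu_+,\nu_-$ on $[-1,1]$. Their moments $\mu_n^\pm$ agree for $2\le n\le J$, and $\mu_1^+-\mu_1^-\ge2/J$.

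Under the two priors, draw the $\theta_\ell$ independently from $\nu_+$ or from $\nu_-$. Because $\mathbb EU=0$,
$$\Big\|\int\mathcal L_\theta\,d(\nu_+-\nu_-)\Big\|^2=\sum_{n>J}\frac{\mathbb EU^n}{n!}(\mu_n^+-\mu_n^-)^2\le100^{-J}.$$
The two laws of each $G_\ell$ are thus within $(NT)^{-4}$ in total variation. By Step 3, the two laws of the data are within $O\{(NT)^{-3}\}$.

**Step 5: Conclusion.** Under both priors $|\tau|\le\beta$, so we may truncate any estimator to $[-\beta,\beta]$. Its two expectations then differ by $O\{\beta(NT)^{-3}\}$, whereas the two prior means of $\tau$ differ by at least $2\beta/J$. One of the two Bayes risks is therefore at least $\beta/J-O\{\beta(NT)^{-3}\}$. The event $M\notin\mathcal C_1$ contributes only $O\{\beta(NT)^{-3}\}$ to that risk. For large $NT$,
$$\mathcal R_1(X)\ge\frac\beta{2J}\ge cL^{-11/4}N^{-1/2}T^{-1/4}.\qquad∎$$

## Appendix C. Proofs of Theorem 2 and Proposition 2

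Here $\lesssim$ hides constants that depend only on $\eta$, and matrix norms are entrywise. Let $d$ be the largest size of a dictionary, and put
$$h=\log(6d^2),\qquad H=\log(2|\Omega|mNT),\qquad\Lambda=\Lambda_q(X).$$

**LEMMA 1.** *If the $\xi_i$ are independent Bernoulli$(\eta)$ variables, then $\mathbb Ee^{I_\omega(\xi)}\le e^h$ for every $\omega$.*

*Proof.* The score $I_\omega$ is a maximum of at most $6d^2$ statistics. It suffices to show that $\mathbb Ee^{s}\le1$ for each of them.

For $s_1$, Chernoff's bound gives $\Pr(S\text{ thin})\le e^{-\eta|S|/8}$, so $\mathbb Ee^{s_1+1}\le\prod_S(1+e^{-\eta|S|/16})$. Either there is a single stratum, or $p\ge16L/\eta$ and each factor is at most $1+1/N$. In both cases the product is at most $e$.

For $s_2$, let $A=(n_S-\eta|S|)/\sqrt{|S|}$. Hoeffding's lemma gives $\mathbb Ee^{\lambda A}\le e^{\lambda^2/8}$. With an independent standard normal $\zeta$, we get $\mathbb Ee^{A^2}=\mathbb Ee^{\sqrt2\zeta A}\le\mathbb Ee^{\zeta^2/4}=\sqrt2<e$. The strata are independent.

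For $s_3$, condition on the counts $n_S$. A stratum that is not thin contributes
$$-\frac{\eta|S|}{4n_S}\sum_{i\in S}\xi_i(g_i-\bar g_S)$$
to $\eta b(g)/4$, where $\bar g_S$ is the stratum mean. This is a sum of $n_S$ draws without replacement from a centered population in $[-1,1]$. Its exponential moment is at most that under sampling with replacement (Hoeffding 1963, Theorem 4). Since $e^x\le1+x+x^2$ on $[-1,1]$ and $|S|/n_S\le2/\eta$, this moment is at most $\exp\{(\eta/8)\sum_{i\in S}(g_i-\bar g_S)^2\}$.

For $s_4$ and $s_5$, note that if $i\ne j$ and $a\in[0,1]$, then
$$\mathbb Ee^{-a\xi_i\xi_j}=1-\eta^2(1-e^{-a})\le e^{-\eta^2a/2}.$$
Hence a sum of terms $(\eta^2/2-\xi_i\xi_j)a_{ij}$ over disjoint pairs, with $a_{ij}\in[0,1]$, has exponential moment at most one. By convexity, so does any average of such sums. The set $\mathcal P$ splits into $4p$ sets of disjoint pairs, two for each lag, which handles $s_5$. Finally,
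$$s_4\le\sum_S\frac1{|S|}\sum_{\{i,j\}\subset S}\Big(\frac{\eta^2}2-\xi_i\xi_j\Big)\frac{(g_i-g_j)^2}4 .$$
The pairs in $S$ split into $|S|$ sets of disjoint pairs according to the sum of their positions modulo $|S|$. Independence across strata completes the proof. ∎

**LEMMA 2.** *Under Assumption 3, $\Lambda\le Th+mH$ with probability at least $1-1/(NT)$.*

*Proof.* Fix $t$. Using independent coins, retain each control unit $i$ with probability $\eta$ divided by the conditional probability in Assumption 3. The resulting indicators $\xi^*_i$ are independent Bernoulli$(\eta)$ variables given $X_1,\dots,X_{t-m}$, and $\xi^*\le\mathbf 1-X_t$.

The minimizer $\xi_t$ does at least as well as $\xi^*$. Lemma 1 therefore gives $\mathbb E\Phi_t\le e^h\,\mathbb E\Phi_{t-m}$, where $\Phi_t=|\Omega|$ for $t\le0$. By Markov's inequality, with the stated probability, $\log\Phi_t\le\lceil t/m\rceil h+H$ for all $T-m<t\le T$. Adding these $m$ inequalities bounds $\sum_tI_\omega(\xi_t)$ by $Th+mH$ for every $\omega$. ∎

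We use the following *rounding fact*. If $u$ is uniform on $[0,1)$ and $x\ge x'$, then $\lfloor x+u\rfloor-\lfloor x'+u\rfloor$ equals $\lfloor x-x'\rfloor$ or $\lceil x-x'\rceil$. It has mean $x-x'$ and variance at most $x-x'$.

**LEMMA 3.** *There is a library with $d\le2N$ and $\log|\mathbb D|\lesssim NL^2$ such that each $M\in\mathcal C_2$ has a random approximation $F^u\in\mathcal F$ with*
$$\|M-\mathbb E_uF^u\|_1\le N+T,\qquad\mathbb E_u\|M-F^u\|^2\lesssim(N+T)L .$$

*Proof.* Let $n\in[N,2N)$ be a power of two, and sort the rows and columns of $M$. Cut the columns into at most $n$ consecutive groups of size at most $\lceil T/n\rceil$. Replace each column with the first column of its group. By monotonicity, the resulting matrix $\bar M$ satisfies
$$\|M-\bar M\|^2\le\|M-\bar M\|_1\le\lceil T/n\rceil N\le N+T.$$
Keep one column per group, and pad to an $n\times n$ monotone matrix by repeating the last row and column.

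Expand this matrix in the orthonormal Haar basis. The basis consists of the constant $1/n$ and, for each dyadic square of side $s\ge2$, three zero-sum functions with values $\pm1/s$ on that square. A coefficient on a square is at most $s$ times the range of the matrix there, in absolute value. The ranges along each of the fewer than $2n/s$ diagonals of squares sum to at most one. Thus the coefficients $a_j$ satisfy $\sum|a_j|\le\Theta:=n(1+6\log_2n)$.

Let $A_j=\sum_{l\le j}|a_l|$, and replace $a_j$ with $\operatorname{sign}(a_j)(\lfloor A_j+u\rfloor-\lfloor A_{j-1}+u\rfloor)$. The new coefficients are unbiased integers. Their variances sum to at most $\Theta$, and their absolute values sum to at most $\Theta+1$. Each coefficient changes by at most one, so each matrix entry changes by at most $1/n+\sum_s3/s=3$.

Define the library to have one dictionary for each ordering of the units and each integer coefficient vector that has absolute sum at most $\Theta+1$ and produces entries in $[-3,4]$. The dictionary consists of the $n$ columns of that matrix, restricted to the first $N$ rows and arranged by the ordering. There are at most $N!\,(2n^2+1)^{\Theta+1}$ dictionaries. Assigning each period the rounded column of its group gives $\mathbb E_uF^u=\bar M$ and $\mathbb E_u\|F^u-\bar M\|^2\le\lceil T/n\rceil\Theta$. ∎

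**Proof of Theorem 2.** For $q=1$, we have $d\le(N+1)^k$ and $|\Omega|\le(N!)^3$. Also $N/\sqrt T\le p\lesssim N/\sqrt T+L$. Hence
$$Th\lesssim T\sqrt{pL}+TL\lesssim L(N^{1/2}T^{3/4}+T),\qquad H\lesssim NL,\qquad N\sqrt{T/p}\le N^{1/2}T^{3/4}.\tag{C1}$$
For $q=2$,
$$Th\lesssim TL,\qquad H\lesssim NL^2,\qquad N\sqrt{T/p}\le N+T.\tag{C2}$$
Part (b) now follows from Lemma 2.

For part (a), evaluate $w,b,Q,\hat Q$ and $\mathcal P$ at $\hat\sigma$. Since $\sum Y_{it}=\sum Y_{it}(0)+N_1\tau$ and only controls are selected,
$$N_1(\hat\tau-\tau)=\sum_t\sum_{S\text{ thin}}\sum_{i\in S}M_{it}+\langle\mathbf 1-w,\epsilon\rangle+b(M-\hat F).\tag{C3}$$
By the definition of $\Lambda$, each statistic sums over periods to at most $\Lambda$. This holds for any ordering and any two dictionaries, even when $f$ and $f'$ vary with $t$. In particular, $s_1$ bounds the first term of (C3) by $16(T+\Lambda)/\eta$.

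*Step 1: A maximal inequality.* Let $\mathcal V$ be a finite family of arrays of the kind in Assumption 2, and fix $\lambda>0$. By Markov's inequality, with probability at least $1-1/(NT)$,
$$|\langle v,\epsilon\rangle|\le\frac\lambda2\|v\|^2+\frac{\log(2|\mathcal V|NT)}\lambda\qquad\text{for all }v\in\mathcal V.\tag{C4}$$
We use (C4) four times. Each use is valid because $\xi_t$ depends only on $X_1,\dots,X_t$.

*Step 2: The error term.* Split $\mathbf 1-w=(\mathbf 1-\xi/\eta)+(\xi/\eta-w)$. The first part does not depend on the ordering. By (C4) with $\lambda=(NT)^{-1/2}$, its contribution is $\lesssim L\sqrt{NT}$.

For the second part, every stratum satisfies
$$\sum_{i\in S}(\xi_i/\eta-w_i)^2\le\frac2{\eta^3}\,\frac{(n_S-\eta|S|)^2}{|S|}.$$
Indeed, the left side equals $(n_S-\eta|S|)^2/(\eta^2n_S)$ if $S$ is not thin. If $S$ is thin, then $|S|/(2\eta)$ lies between the two sides. The statistic $s_2$ thus gives $\|\xi/\eta-w\|^2\lesssim NT/p+\Lambda$. Applying (C4) over all $N!$ orderings with $\lambda=\min(1,\sqrt{p/T})$, we obtain
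$$|\langle\mathbf 1-w,\epsilon\rangle|\lesssim LN\big(1+\sqrt{T/p}\big)+\Lambda .$$

*Step 3: The bias term.* We can write $\hat Q(G)=\|\Pi G\|^2$. Here $\Pi$ is the orthogonal projection that sets unselected entries to zero and centers the others within each stratum and period. For any $F\in\mathcal F$, the definition of $\hat F$ implies
$$\hat Q(M-\hat F)\le\hat Q(M-F)+2\langle\Pi(\hat F-F),\epsilon\rangle,$$
and therefore
$$\hat Q(\hat F-F)\le4\hat Q(M-F)+4\langle\Pi(\hat F-F),\epsilon\rangle .$$
Apply (C4) with $\lambda=1/4$ to the at most $|\Omega|d^{2T}$ arrays $\Pi(F'-F)$, indexed by an ordering and $F,F'\in\mathcal F$. This gives
$$\hat Q(\hat F-F)\le8Q(M-F)+32(Th+H).$$
The statistics $s_3$, used with the two dictionaries in both orders, and $s_4$ give
$$|b(F-\hat F)|\lesssim Q(F-\hat F)+\Lambda\lesssim\hat Q(F-\hat F)+\Lambda .$$

These bounds hold simultaneously for all $F\in\mathcal F$. We may therefore average them over a random approximation $F^u\in\mathcal F$, holding the data and $M$ fixed. The map $b$ is linear, and $|b(G)|\le(2/\eta)\|G\|_1$. Collecting terms in (C3),
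$$N_1|\hat\tau-\tau|\lesssim\|M-\mathbb E_uF^u\|_1+\mathbb E_uQ(M-F^u)+Th+H+LN\big(1+\sqrt{T/p}\big)+\Lambda .\tag{C5}$$
For $q=2$, the result follows from Lemma 3, (C2) and $Q(G)\le\|G\|^2$.

*Step 4: The quality of the ranking when $q=1$.* Take $F^u_{it}=\lfloor kM_{it}+u\rfloor/k$. Its columns lie in the dictionary of a true ordering, and $\mathbb E_uF^u=M$. Every pair within a stratum belongs to $\mathcal P$, so the rounding fact gives
$$\mathbb E_uQ(M-F^u)\le\frac\Delta k,\qquad\text{where }\ \Delta=\frac1p\sum_t\sum_{(i,j)\in\mathcal P}|M_{it}-M_{jt}| .$$

By (C4) with $\lambda=\sqrt{L/T}$, every $D_{ij}$ is within $5\sqrt{TL}$ of $\sum_t\xi_{it}\xi_{jt}(M_{it}-M_{jt})$. A true ordering therefore has $D_{ij}\le5\sqrt{TL}$ whenever $i$ precedes $j$. By its definition, so does $\hat\sigma$. Under rank preservation, $M_{it}-M_{jt}$ does not change sign over time. Hence
$$\sum_t\xi_{it}\xi_{jt}(M_{it}-M_{jt})_+\le10\sqrt{TL}\qquad\text{for all }(i,j)\in\mathcal P .$$
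Apply $s_5$ to $F^u$ and average over $u$, using $\mathbb E_u(F^u_{it}-F^u_{jt})_+=(M_{it}-M_{jt})_+$. Since $|\mathcal P|\le2pN$,
$$\frac1p\sum_t\sum_{(i,j)\in\mathcal P}(M_{it}-M_{jt})_+\lesssim N\sqrt{TL}+\Lambda .$$
In each period, the signed differences $M_{jt}-M_{it}$ at lag $s$ telescope to a sum of at most $s$. The identity $|x|=-x+2x_+$ then yields
$$\Delta\lesssim Tp+N\sqrt{TL}+\Lambda .\tag{C6}$$
Because $k\ge\max(1,\sqrt{p/L})$, we have $\Delta/k\lesssim T\sqrt{pL}+LN\sqrt{T/p}+\Lambda$. Substituting this and (C1) into (C5) proves part (a). ∎

**Proof of Proposition 2.** The statistics $s_1$ and $s_5$ are nonincreasing in $\xi$. When all controls are selected, they therefore still sum to at most $\Lambda=\Lambda_1(X)$. The bound on the first term of (C3) and the derivation of (C6) carry over, with one use of (C4).

In a stratum that is not thin,
$$\Big|\sum_{i\in S}(1-w_{it})M_{it}\Big|\le\frac1{n_S}\sum_{i,j\in S}|M_{it}-M_{jt}|,$$
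so $|b(M)|\le4\Delta/\eta$. A second use of (C4), over all orderings and with $\lambda=T^{-1/2}$, gives $|\langle\mathbf 1-w,\epsilon\rangle|\lesssim LN\sqrt T$. Theorem 2(b) and $N^{1/2}T^{3/4}\le N\sqrt T+T$ now imply
$$N_1|\tilde\tau-\tau|\lesssim L\big(T+mN+N\sqrt T\big).\qquad∎$$
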